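\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{When Do Constantly Many Votes Reveal the Margin of Victory?\\ Monotone Positional Rules and Neutral Comparison Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Narahari asked which voting rules allow the margin of victory to be estimated from a sample whose size depends neither on the number of voters nor on the number $m$ of candidates. We answer this question for two large families of anonymous and homogeneous rules.

The first family consists of all rules that score a candidate by an arbitrary monotone function of the distribution of its position. For each permitted relative error we define the \emph{depth} of such a rule. It measures how far into the votes one must look to form a shortlist that accounts for the margin. The sample complexity is the logarithm of the depth, up to terms and factors that depend only on the accuracy and the confidence, and a constant factor in the additive error. For scoring rules this gives an explicit test: the sample complexity is independent of $m$ if and only if boundedly many positions are worth noticeably more than the average position.

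The second family consists of all neutral rules that use only comparisons among a bounded number of candidates at a time. If such a rule excludes some candidate with a constant fractional margin in even one election, then $\Omega(\log m)$ samples are necessary for every relative error below one and all small enough additive errors. Hence, if ties among all candidates have vanishing margins, the sample complexity is independent of $m$ exactly when all margins vanish as $m$ grows.
\end{abstract}

\section{Introduction}

A voting rule turns the rankings submitted by a group of agents into a set of winners. The winners alone do not tell us whether the decision was close. The usual measure of closeness is the \emph{margin of victory}, which counts how many votes an adversary has to rewrite to obtain a different set of winners.

Dey and Narahari~\cite{DN} showed that, for several common rules, a small random sample of the votes determines the margin approximately. Their sample sizes never depend on the number of voters. For Borda, Bucklin, maximin and Copeland$^\alpha$ they grow logarithmically with the number $m$ of candidates, whereas for $k$-approval with fixed $k$ they do not grow at all. Their paper ends by asking for a characterization of the rules that behave like $k$-approval in this respect.

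\subsection{Motivation}

The cost of a poll or an audit is governed by the margin, so an estimate of the margin is needed to plan either one. When the alternatives are products, documents or proposals, there may be very many of them. A designer then wants to know whether a fixed sample size will do, and what a rule must give up to have this property.

Our results identify that price. Under the rules studied here, a constant sample size is possible only if the decision rests on a short list of candidates who often appear at the very top or the very bottom of a vote. In particular, such a rule cannot give a clear victory to a compromise candidate whom every voter ranks far from both ends.

\subsection{Our Contributions}

We write $\mu$ for the margin of victory as a fraction of the electorate. Formal definitions are in Section~\ref{sec:prelim}. The following problem is from~\cite{DN}.

\begin{definition}\textsc{($(c,\eps,\delta)$--MoV)}
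Given independent random votes from an election, output a number that lies within $c\mu+\eps$ of $\mu$ with probability at least $1-\delta$.
\end{definition}

Throughout, $0\le c<1$ and $0<\eps,\delta\le\frac12$. We call a rule \emph{$c$-estimable} if, for every $\eps$, the sample complexity of $(c,\eps,\frac13)$--MoV is bounded independently of $m$. Table~\ref{tab} lists our characterizations.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{6cm}|p{6.2cm}|l|}\hline
\textbf{Voting rules} & \textbf{$c$-estimable if and only if} & \textbf{Result}\\\hline\hline
Monotone positional rules & for every $\eps$, the depth $\Delta(c,\eps)$ is bounded in $m$ & Corollary~\ref{cor:pos}\\\hline
Scoring rules, with scores scaled to $[0,1]$ & for every $\eps$, boundedly many scores exceed the average score by more than $\eps$ & Corollary~\ref{cor:scr}\\\hline
Neutral $k$-comparison rules ($k$ fixed) whose ties among all candidates have vanishing margins & the largest margin tends to $0$ as $m\to\infty$ & Corollary~\ref{cor:comp}\\\hline
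\end{tabular}
\caption{When the sample complexity is independent of the number of candidates.}
\label{tab}
\end{table}

They follow from three quantitative results.
\begin{itemize}
\item For every monotone positional rule, $(c,\eps,\frac13)$--MoV needs at least $\frac{\ln\Delta(c,\eps)}{\ln(7/\eps)}-3$ samples (Theorem~\ref{thm:poslb}). The score need not be linear or continuous.
\item For every such rule, a shortlist algorithm solves $(c,14\eps,\delta)$--MoV with $O\bigl(\eps^{-2}\ln\frac{\Delta(c,\eps)}{\eps\delta}\bigr)$ samples (Theorem~\ref{thm:posub}). The relative error $c$ is the same in both bounds. So this algorithm attains every relative error for which the rule is estimable.
\item A neutral $k$-comparison rule that excludes some candidate with a constant margin in one election needs $\Omega(\log m)$ samples, for fixed $k$, every $c<1$ and small enough $\eps$ (Theorem~\ref{thm:local}). Neither monotonicity nor any form of Condorcet consistency is assumed. The bound persists if the rule may also read a bounded number of positions at each end of a vote, provided that it separates two candidates who seldom appear there.
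\end{itemize}

The two families contain every rule on ranked votes that is treated in~\cite{DN}. We do not characterize all voting rules. Section~\ref{sec:con} shows that the shortlist criterion fails without some restriction on the rule.

\subsection{Related Work and Discussion}

Xia~\cite{Xia} studies the complexity of computing the margin from the full list of votes. In the sampling model, Dey and Narahari~\cite{DN} give $O(\eps^{-2}\ln\frac m\delta)$ samples with $c=\frac13$ for all scoring rules, and $O(\eps^{-2}\ln\frac k\delta)$ samples with $c=0$ for $k$-approval. Their lower bound does not grow with $m$.

The closest lower bounds are those of Bhattacharyya and Dey~\cite{BD}, which concern predicting the winner under a promised margin. They prove logarithmic bounds in $m$ for approval, Borda, Bucklin and the Condorcet consistent rules, and in $k$ for $k$-approval. We take from them the idea of hiding one special candidate among many similar ones. Their hard elections are chosen for rules whose winners on those elections are known. We must instead start from an arbitrary election under an unspecified rule, and create the similar candidates without destroying the margin.

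Estimating the margin is also a distance estimation problem for distributions. General results in that area, such as those of Chakraborty et al.~\cite{CFGMS}, cover properties that are invariant under all permutations of the domain. Neutrality is much weaker, since it only permutes the candidates and not the $m!$ rankings.

Our two families follow the traditional division into positional~\cite{Gar} and pairwise~\cite{Fis} methods. Halpern, Hossain and Tucker-Foltz~\cite{HHT} study which rules can be computed from comparisons among few candidates. Lemma~\ref{lem:cube} uses the standard duality between low order marginals and low degree polynomials; see Bazzi~\cite{Baz}, and Peled, Yadin and Yehudayoff~\cite{PYY} for its use in bounding a single atom. Replacing minor candidates by artificial ones is reminiscent of the pooling of candidates in audits~\cite{Sta}.

\textbf{Organization.} Section~\ref{sec:prelim} defines the two families and the depth. Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:ub} gives the algorithm and evaluates the depth of scoring rules. Section~\ref{sec:con} discusses what remains open.

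\section{Preliminaries}\label{sec:prelim}

Let $C$ be a set of $m\ge2$ candidates. A vote is a ranking of $C$, with position $1$ the best. All our rules are anonymous and homogeneous, so an \emph{election} is a rational probability distribution $p$ on votes. For every $m$, a \emph{voting rule} $r$ assigns to each election a nonempty set $r(p)\subseteq C$ of winners, and we assume that this assignment is not constant. The other candidates are losers. The rule is \emph{neutral} if renaming the candidates renames the winners accordingly.

\begin{definition}\textsc{(Margin of Victory)}
For $W\subseteq C$, let $\mu_W(p)=\inf\{\TV(p,q): r(q)\ne W\}$, where $\TV$ is total variation distance. The margin of victory of $p$ is $\mu(p)=\mu_{r(p)}(p)$.
\end{definition}

The function $\mu_W$ is $1$-Lipschitz and is zero wherever $r(p)\ne W$. Hence $\mu=\max_W\mu_W$. If $n$ voters have vote distribution $p$ and $M$ is their margin counted in votes, then $M/n\ge\mu(p)$, and $M/n\to\mu(p)$ as $n$ runs through the factorials. We explain below why our three theorems also apply to finite electorates.

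\medskip
\textbf{Monotone positional rules:} Let $F$ map probability vectors on $[m]$ to a totally ordered set. We require that $F(\rho)\ge F(\rho')$ whenever $\sum_{i\le j}\rho_i\ge\sum_{i\le j}\rho'_i$ for all $j$, and that $F(1,0,\dots,0)>F(0,\dots,0,1)$. The score of a candidate is $F$ applied to the distribution of its position, and the candidates of highest score win. The functions used for different $m$ may be unrelated. Examples are the scoring rules, their lexicographic compositions, and Bucklin, where the score is minus the least $j$ with $\sum_{i\le j}\rho_i\ge\frac12$.

\textbf{Scoring rules:} Here $F(\rho)=\sum_j\alpha_j\rho_j$, scaled so that $1=\alpha_1\ge\dots\ge\alpha_m=0$. We put $\bar\alpha=\frac1m\sum_j\alpha_j$ and $J(\eps)=|\{j:\alpha_j>\bar\alpha+\eps\}|$.

\textbf{Comparison rules and local rules:} The \emph{$\ell$-ends} of a vote are its first $\ell$ and its last $\ell$ entries, in order. A rule is \emph{$(k,\ell)$-local} if $r(p)$ depends only on the distributions of the pairs
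\[
(\ell\text{-ends of the vote},\ \text{order of $T$ in the vote}),\qquad T\subseteq C,\ |T|\le k.
\]
A \emph{$k$-comparison rule} is a $(k,0)$-local rule. The $2$-comparison rules are those determined by the pairwise vote shares. They include Borda, maximin, Copeland$^\alpha$, Kemeny and Schulze. Plurality with runoff is $(2,1)$-local.

\subsection{The Depth of a Positional Rule}

Fix a monotone positional rule. Let $P$ be the distribution of a pair $(i,j)\in[m]^2$, which we view as the positions of a defender and a challenger. We allow $i=j$. Call $P$ \emph{weakly lost} if the challenger's score is at least the defender's, and \emph{strictly lost} if it is larger. The weak (strict) \emph{cost} of $P$ is its total variation distance from the set of weakly (strictly) lost distributions. To \emph{bribe} a part of $P$ means to move that part to the point $(m,1)$.

Let $A$ be a set of participants, each of which has a position in every vote. For nonempty $W\subseteq A$, define
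\[
\val_A(W)=\min_{x\in W,\ y\in A\setminus\{x\}}\cost(x,y).
\]
Here $\cost(x,y)$ is the cost of the joint distribution of the positions of $x$ and $y$. It is the weak cost if $y\notin W$, and the strict cost if $y\in W$.

\begin{lemma}\label{lem:cost}
The following statements hold, the first two for either kind of cost.
\begin{enumerate}
\item[(a)] The cost of $P$ is the infimum of the mass that must be bribed to make $P$ lost.
\item[(b)] Suppose $(i,j)\sim P$ and $(i',j')\sim P'$ can be coupled so that $i'\ge i$ and $j'\le j$, except with probability $\zeta$. Then $\cost(P')\le\cost(P)+\zeta$.
\item[(c)] $\mu_W(p)=\val_C(W)$ for every nonempty $W\subseteq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $Q$ is lost, keep the part $\min(P,Q)$ of $P$ and bribe the rest, which has mass $\TV(P,Q)$. The result is lost because $F$ is monotone.

(b) Carry a bribery of $P$ over to $P'$ through the coupling, and also bribe the exceptional event.

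(c) The set of winners differs from $W$ exactly when one of the pairs in the definition of $\val_C(W)$ is lost. Passing from votes to a pair of positions does not increase total variation distance, so $\mu_W\ge\val_C(W)$. Conversely, a bribery of the pair $(x,y)$ can be carried out on votes by ranking $y$ first and $x$ last. By monotonicity, the bribed fractions may be rounded up to rational numbers.
\end{proof}

Given an integer $K\ge1$ and $\eps$, the \emph{shortlist} $S$ of $p$ is the set of candidates that lie in the $K$-ends of a vote with probability at least $\eps$. Thus $|S|\le2K/\eps$. We represent the omitted candidates by two \emph{phantoms}. The phantom $\top$ has position $K$ in every vote, and the phantom $\bot$ has position $m+1-K$. They do not displace any real candidate. For $H\subsetneq C$, let
\[
\mu^*_H(p)=\max_W\ \val_{H\cup\{\top,\bot\}}(W),
\]
where $W$ ranges over the nonempty sets that contain both phantoms or neither. Let $\mu^*_C(p)=\mu(p)$. Informally, $\mu^*_H$ is the margin that can be guaranteed from the positions of the candidates in $H$, knowing only that all others lie between the phantoms.

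\begin{definition}\textsc{(Depth)}
Put $\lambda=\frac{1-c}{1+c}$. The depth $\Delta(c,\eps)$ of the rule on $m$ candidates is the least $K\ge 1$ such that every election $p$, with shortlist $S$, satisfies
\[
\mu^*_S(p)\ge\lambda\,\mu(p)-4\eps .
\]
\end{definition}

If $2K\ge m$ then $S=C$. Therefore $\Delta(c,\eps)\le\lceil m/2\rceil$, and $\top$ is ranked above $\bot$ whenever $S\ne C$.

\subsection{Probabilistic Tools}

Let $\E_u$ denote expectation over independent bits that equal $1$ with probability $u$. If $\phi$ is a polynomial of degree at most $k$ in these bits and $u\in[\frac14,\frac34]$, then hypercontractivity gives $\E_u\phi^4\le36^k(\E_u\phi^2)^2$~\cite[Chapter~10]{OD}. The Paley--Zygmund inequality, applied to $\phi^2$, then gives
\begin{equation}\label{eq:pz}
\Pr\nolimits_u\Bigl[|\phi|\ge\tfrac12(\E_u\phi^2)^{1/2}\Bigr]\ge\tfrac12\,36^{-k}.
\end{equation}
Next, let $v_1,\dots,v_N$ be independent copies of a bounded random vector $v$, and let $\theta_1,\dots,\theta_N$ be independent uniform signs. Write $y_+=\max(y,0)$. Symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{LT} give
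\begin{equation}\label{eq:contr}
\E\sup_{\|z\|_1\le1}\Bigl|\frac1N\sum_t\langle z,v_t\rangle_+-\E\langle z,v\rangle_+\Bigr|\le4\,\E\Bigl\|\frac1N\sum_t\theta_tv_t\Bigr\|_\infty .
\end{equation}

\section{Sample Complexity Lower Bounds}\label{sec:lb}

Both lower bounds use elections of the following form. A vote is a fixed function of a random object $\omega$ and a string $x$ of bits. Given $\omega$, the bits are independent and each equals $1$ with probability $u(\omega)\ge\eta$, where $0<\eta<1$. All probabilities are rational. Let $p_0$ be the resulting election, and let $p_i$ be the election obtained by forcing $x_i=1$.

\begin{lemma}\label{lem:needle}
Suppose that $\mu_W(p_0)\ge a$, that $\mu_W(p_i)\le b$ for $R\ge1$ indices $i$, and that $(1-c)a-(1+c)b>2\eps$. Then $(c,\eps,\frac13)$--MoV needs at least $\ln(R/3)/\ln(1/\eta)$ samples.
\end{lemma}

\begin{proof}
Choose $b'>b$ with $(1-c)a-(1+c)b'>2\eps$. Since $\mu_W$ is Lipschitz, each of the $R$ indices has a rational $t_i\in[0,1]$ such that $q_i=(1-t_i)p_0+t_ip_i$ satisfies $0<\mu_W(q_i)\le b'$. Then $r(q_i)=W$, and so $\mu(q_i)\le b'$. No output is correct for both $p_0$ and $q_i$. An algorithm with $s$ samples therefore forces
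\[
\TV\Bigl(p_0^{\otimes s},\ \frac1R\sum_iq_i^{\otimes s}\Bigr)\ge\frac13 .
\]

Revealing the pair $(\omega,x)$ behind each vote can only increase this distance. For one pair, the likelihood ratio of $q_i$ to $p_0$ is $1-t_i+t_ix_i/u(\omega)\le1/\eta$. Let $L_i$ be the product of these ratios over the $s$ samples. Under $p_0$, and given the $s$ values of $\omega$, the variables $L_i$ are independent, have mean $1$, and lie in $[0,\eta^{-s}]$. Hence each has variance at most $\eta^{-s}$, and
\[
\frac23\le\E\Bigl|\frac1R\sum_iL_i-1\Bigr|\le\sqrt{\eta^{-s}/R}.
\]
This gives $\eta^{-s}\ge4R/9>R/3$.
\end{proof}

The lemma also holds for algorithms that query voters adaptively and must work for every number $n$ of voters. Realize the finitely many elections $p_0,q_i$ with $n$ a large factorial, and list the voters in random order. The values $M/n$ are then arbitrarily close to $\mu$, and the answers to $s$ distinct queries are within $s^2/n$ of independent samples. The strict inequalities in the proof absorb these errors.

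\subsection{Positional Rules}

If the depth exceeds $K$, a phantom threatens the outcome of some election. We let a real candidate play the phantom, and hide it among many others who do so only occasionally.

\begin{theorem}\label{thm:poslb}
For every monotone positional rule, $(c,\eps,\frac13)$--MoV needs at least $\frac{\ln\Delta(c,\eps)}{\ln(7/\eps)}-3$ samples.
\end{theorem}

\begin{proof}
Write $\Delta=\Delta(c,\eps)$, $K=\lfloor\eps\Delta/8\rfloor$ and $\eta=1/\lceil6/\eps\rceil$, so that $\eps/7\le\eta\le\eps/6$. If $K<2/\eta$, then $\Delta\le(7/\eps)^3$ and there is nothing to prove. Assume that $K\ge2/\eta$.

Since $K<\Delta$, there is an election $p$ whose shortlist $S$ satisfies $\mu^*:=\mu^*_S(p)<\lambda\mu-4\eps$, where $\mu=\mu(p)$. Let $W=r(p)$, and let $B$ be a larger one of the sets $W$ and $C\setminus W$. We have $|S|\le2K/\eps\le m/4$, so $|B\setminus S|\ge m/4\ge2K$. Choose $K$ disjoint pairs $(d_i,d'_i)$, $i\in[K]$, of candidates in $B\setminus S$. Pair $i$ \emph{owns} the positions $i$ and $m+1-i$.

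\emph{The elections.} Draw a vote from $p$, and make each pair active independently with probability $\eta$. For every active pair $i$, put $d_i$ in position $i$ and $d'_i$ in position $m+1-i$. Every other candidate stays where it is, unless an active pair owns its position. The displaced candidates fill the vacated positions in a fixed manner. This defines $p_0$ and $p_1,\dots,p_K$. In $p_0$ each candidate moves with probability at most $2\eta$. By Lemma~\ref{lem:cost}(b) and (c),
\[
\mu_W(p_0)\ge a:=\mu-4\eta .
\]

\emph{A cheap pair.} Regard the phantoms as winners if $B=W$, and as losers otherwise. Let $W^*$ be $W\cap S$, together with the phantoms if they are winners. We claim that some pair of the form $(h,\top)$, $(\bot,h)$ or $(\bot,\top)$ has a winner as its defender and has cost at most $\mu^*+\eps$. Here $h$ is a real candidate outside the $K$ chosen pairs.

If $W^*\ne\emptyset$, some pair in $\val_{S\cup\{\top,\bot\}}(W^*)$ has cost at most $\mu^*<\mu$. It contains a phantom, because pairs of real candidates cost at least $\mu$. By Lemma~\ref{lem:cost}(b), we may replace a defending phantom by $\bot$ and a challenging phantom by $\top$.

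If $W^*=\emptyset$, the phantoms and the chosen candidates are losers, and no winner is in $S$. Any winner $h$ is then ranked below position $K$, except with probability $\eps$. The constant pair $(K,K)$ has weak cost $0$, so $(h,\top)$ has weak cost at most $\eps$. This proves the claim.

\emph{Conclusion.} At most $1/\eta$ pairs own positions that $h$ occupies with total probability above $\eta$. Let $i$ be any of the remaining indices, of which there are at least $K/2$. (If the cheap pair is $(\bot,\top)$, every index will do.) In $p_i$ the candidate $h$ moves with probability at most $2\eta$. Moreover, $d_i$ is never below $\top$, and $d'_i$ is never above $\bot$. Substitute $d_i$ for $\top$ and $d'_i$ for $\bot$ in the cheap pair. This preserves the status of its members as winners or losers, so Lemma~\ref{lem:cost} gives
\[
\mu_W(p_i)\le b:=\mu^*+\eps+2\eta<\lambda\mu-3\eps+2\eta .
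\]
Thus $(1-c)a-(1+c)b>(3\eps-2\eta)-4\eta\ge2\eps$. By Lemma~\ref{lem:needle}, at least $\ln(K/6)/\ln(7/\eps)$ samples are needed. Finally, $K/6\ge\eps\Delta/96\ge(\eps/7)^2\Delta$.
\end{proof}

\subsection{Comparison Rules and Local Rules}

A general local rule has no decomposition into pairs. We will again add noise that touches essentially every vote, so the Lipschitz property says nothing about the margin after the noise. The next lemma takes its place. It shows that suitable noise has the same low order marginals as noise that leaves most votes untouched. Crucially, this stays true after an adversary deletes a small part of the distribution.

For an integer $k\ge1$ and a rational $\beta\in(0,\frac13)$, put
\[
\tau=\frac{\beta}{8k\cdot36^k},\qquad \eta=\frac{\beta^2\tau^2}{20\cdot3^{8k}},\qquad u_l=\frac14+\frac l{4k}\quad(1\le l\le2k).
\]
For a finite set $I$, define a distribution $\xi$ on $\{0,1\}^I$ as follows. Choose $u=\eta$ with probability $1-\beta$, and $u=u_l$ with probability $\frac\beta{2k}$ for each $l$. Then draw independent bits of mean $u$.

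\begin{lemma}\label{lem:cube}
Let $\xi'$ be a rational measure with $0\le\xi'\le\xi$ and total mass at least $1-\tau$. There is a nonnegative rational measure $\xi''$ that has the same marginal as $\xi'$ on every set of at most $k$ coordinates, and satisfies $\xi''(\mathbf 0)\ge1-3\beta$.
\end{lemma}

\begin{proof}
Maximizing $\xi''(\mathbf0)$ is a feasible and bounded rational linear program. By duality, its value is the minimum of $\sum_x\xi'(x)\phi(x)$ over the polynomials $\phi$ of degree at most $k$ that are nonnegative on $\{0,1\}^I$ and have $\phi(\mathbf0)=1$. Fix such a $\phi$, and let $\Lambda_l=(\E_{u_l}\phi^2)^{1/2}$.

By~\eqref{eq:pz}, the event $\phi\ge\Lambda_l/2$ has $\xi$-measure at least $\frac\beta{2k}\cdot\frac12\,36^{-k}=2\tau$. Its $\xi'$-measure is therefore at least $\tau$. If some $\Lambda_l\ge2/\tau$, then $\sum_x\xi'(x)\phi(x)\ge1$ and we are done.

Otherwise, consider $\psi(u)=\E_u(\phi-1)^2$. It is a polynomial of degree at most $2k$, with $\psi(0)=0$ and $0\le\psi(u_l)\le\Lambda_l^2+1\le5/\tau^2$. So $\psi(u)/u$ has degree less than $2k$, and is bounded by $20/\tau^2$ at the $2k$ points $u_l$. Lagrange interpolation gives
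\[
\frac{\psi(\eta)}\eta\le\frac{20}{\tau^2}\sum_{l=1}^{2k}\frac{(4k)^{2k-1}}{(l-1)!\,(2k-l)!}
=\frac{20}{\tau^2}\cdot\frac{(8k)^{2k-1}}{(2k-1)!}\le\frac{20\,e^{8k}}{\tau^2}.
\]
Hence $\psi(\eta)\le\beta^2$, and $\E_\eta|\phi-1|\le\beta$. Write $\xi'=f\xi$ with $0\le f\le1$. Since $(1-\beta)\E_\eta(1-f)\le\tau$, we obtain
\[
\sum_x\xi'(x)\phi(x)\ge(1-\beta)\E_\eta[f\phi]\ge(1-\beta-\tau)-\beta\ge1-3\beta. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:local}
Let $r$ be neutral and $(k,\ell)$-local, with $k\ge1$. Suppose that some election has margin at least $\gamma>0$, and has a winner and a loser that each lie in the $\ell$-ends with probability less than $\gamma/2$. If
\[
\eps+\frac{8\ell}m<\frac{(1-c)\gamma^2}{1600\,k\cdot36^k},
\]
then $(c,\eps,\frac13)$--MoV needs $\Omega\Bigl(\frac{\ln(m/24)}{k+\ln(1/\gamma)}\Bigr)$ samples. The implied constant is absolute.
\end{theorem}

For $\ell=0$, the hypothesis only asks for one election with margin at least $\gamma$ in which somebody loses.

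\begin{proof}
Let $W$ be the set of winners, and let $B$ be a larger one of $W$ and $C\setminus W$. One of the two given candidates, call it $w$, lies outside $B$. In every vote that has $w$ in its $\ell$-ends, swap $w$ into position $\ell+1$. This position is outside the ends because $m>8\ell$. The resulting election $p$ has $\mu_W(p)>\gamma/2$.

Let $I$ consist of the members of $B$ that lie in the $\ell$-ends under $p$ with probability at most $8\ell/m$. These probabilities sum to $2\ell$ over $C$, so $|I|\ge m/4$. Choose a rational $\beta\in[\gamma/10,\gamma/9]$, and take $\tau,\eta,\xi$ as above.

\emph{The elections.} Fix an order $\pi$ of $I\cup\{w\}$. For a vote $\sigma$ in the support of $p$ and $x\in\{0,1\}^I$, call $i\in I$ active if $x_i=1$ and $i$ is outside the $\ell$-ends of $\sigma$. Form the vote $\sigma^x$ as follows. Remove the active candidates, and replace $w$ by a block that consists of $w$ and the active candidates, ordered by $\pi$. Then:
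\begin{enumerate}
\item[(i)] $\sigma^{\mathbf0}=\sigma$, and $\sigma^x$ has the same $\ell$-ends as $\sigma$;
\item[(ii)] for fixed $\sigma$, the order of a set $T$ in $\sigma^x$ depends only on the bits $x_i$ with $i\in T\cap I$.
\end{enumerate}
Let $p_0^\pi$ be the distribution of $\sigma^x$ for independent $\sigma\sim p$ and $x\sim\xi$. Let $p_i^\pi$ be obtained by forcing $x_i=1$.

\emph{The noisy election has a large margin.} We show that $\mu_W(p_0^\pi)\ge\beta\tau$. Let $q$ be an election with $\TV(q,p_0^\pi)\le\beta\tau$. The measure $\min(q,p_0^\pi)$ is the image, under $(\sigma,x)\mapsto\sigma^x$, of a rational measure $p(\sigma)\xi'_\sigma(x)$ with $0\le\xi'_\sigma\le\xi$. Its mass is at least $1-\beta\tau$. Call $\sigma$ good if $\xi'_\sigma$ has mass at least $1-\tau$. By Markov's inequality, the good votes have $p$-measure at least $1-\beta$.

For each good $\sigma$, replace $\xi'_\sigma$ by the measure $\xi''_\sigma$ of Lemma~\ref{lem:cube}, and keep the rest of $q$. This produces an election $\tilde q$. By (i), (ii) and locality, $r(\tilde q)=r(q)$. Also $\tilde q(\sigma)\ge(1-3\beta)p(\sigma)$ for every good $\sigma$, so $\TV(\tilde q,p)\le4\beta<\gamma/2$. Hence $r(q)=r(\tilde q)=W$, as required.

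\emph{Many single bits destroy the margin.} Fix $i\in I$, and let $\pi'$ be $\pi$ with $i$ and $w$ exchanged. Whenever $i$ is active, replacing $\pi$ by $\pi'$ simply exchanges $i$ and $w$ in $\sigma^x$. So $p_i^{\pi'}$ is within distance $8\ell/m$ of the election obtained from $p_i^\pi$ by exchanging these two names. Exactly one of $i$ and $w$ belongs to $W$. If $\mu_W(p_i^\pi)>8\ell/m$, neutrality therefore gives $r(p_i^{\pi'})\ne W$, and so $\mu_W(p_i^{\pi'})=0$.

It follows that, for each $i$, at least half of the orders $\pi$ satisfy $\mu_W(p_i^\pi)\le8\ell/m$. By averaging, one order satisfies this for at least $|I|/2\ge m/8$ indices $i$.

For that order, apply Lemma~\ref{lem:needle} with $\omega=(\sigma,u)$, $a=\beta\tau\ge\gamma^2/(800k\cdot36^k)$ and $b=8\ell/m$. The hypothesis on $\eps$ gives $(1-c)a-(1+c)b>2\eps$. Since $\ln(1/\eta)=O(k+\ln(1/\gamma))$, the theorem follows.
\end{proof}

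\begin{corollary}\label{cor:comp}
Fix $k$, and let $r$ be a neutral $k$-comparison rule such that $\sup\{\mu(p):r(p)=C\}\to0$ as $m\to\infty$. For every $c\in[0,1)$, the rule is $c$-estimable if and only if $\sup_p\mu(p)\to0$ as $m\to\infty$.
\end{corollary}

\begin{proof}
Suppose the margins do not tend to zero. Then there is $\gamma>0$ such that, for infinitely many $m$, some election has margin at least $\gamma$ and has a loser. Theorem~\ref{thm:local} with $\ell=0$ shows that $r$ is not $c$-estimable.

Conversely, suppose that all margins are at most $\eps$ once $m\ge m_0(\eps)$. For these $m$, output $0$. For smaller $m$, the empirical distribution $\hat p$ of $O(m_0!/\eps^2)$ votes satisfies $\TV(\hat p,p)\le\eps$ with probability at least $\frac23$, and we output $\mu(\hat p)$.
\end{proof}

\section{Sampling Based Algorithms}\label{sec:ub}

The algorithm takes two samples. The first finds a set $H$ that contains the shortlist, and the second estimates $\mu^*_H$. We bound only the number of samples, since an arbitrary score function $F$ need not be efficiently computable.

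\subsection{Positional Rules}

We need two structural facts. The first says that adding candidates to the shortlist can hardly decrease $\mu^*$.

\begin{lemma}\label{lem:sandwich}
If $S\subseteq H\subseteq H'\subseteq C$, then $\mu^*_{H'}(p)\ge\mu^*_H(p)-2\eps$.
\end{lemma}

\begin{proof}
Assume $H\ne H'$, and let $W$ attain the maximum in $\mu^*_H$. Give the candidates of $H'\setminus H$ the same status, winner or loser, as the phantoms. If $H'=C$, discard the phantoms afterwards. The resulting set $W'$ is nonempty, and it is allowed in the maximum that defines $\mu^*_{H'}$. (For $H'=C$ we use Lemma~\ref{lem:cost}(c).)

Consider a pair $(x,y)$ that occurs in the value of $W'$. Replace $x$ by $\bot$ if $x\notin H$, and replace $y$ by $\top$ if $y\notin H$. The new pair occurs in the value of $W$ with the same kind of cost, so it costs at least $\mu^*_H$. A candidate outside $S$ lies between the phantoms except with probability $\eps$. Lemma~\ref{lem:cost}(b) now gives $\cost(x,y)\ge\mu^*_H-2\eps$.
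\end{proof}

The second fact is that the cost of one pair can be estimated with no dependence on $m$. This is not immediate, because $F$ may be discontinuous and the best bribery of a sample is chosen after the sample is seen.

\begin{lemma}\label{lem:est}
Let $\hat P$ be the empirical distribution of $N$ independent draws from a distribution $P$ on $[m]^2$. For either kind of cost, with probability at least $1-\delta$,
\[
|\cost(\hat P)-\cost(P)|=O\Bigl(\sqrt{\ln(2/\delta)/N}\Bigr).
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $v(i,j)\in\{0,1\}^{2m}$ list the indicators of $i\le l$ and of $j\le l$ for $l\in[m]$. Describe a bribery by the fraction $g(i,j)\in[0,1]$ that it leaves unchanged. It bribes mass $1-\E_Pg$, and the two cumulative distribution functions after the bribery form the vector
\[
\E_P[gv]+(1-\E_Pg)\,v(m,1).
\]
Note that $\E_Pg$ is itself a coordinate of $\E_P[gv]$, namely one with $l=m$.

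The set $Z(P)=\{\E_P[gv]:0\le g\le1\}$ is compact and convex, and its support function is $z\mapsto\E_P\langle z,v\rangle_+$. So the Hausdorff distance between $Z(P)$ and $Z(\hat P)$ in the maximum norm is
\[
\zeta=\sup_{\|z\|_1\le1}\bigl|\E_{\hat P}\langle z,v\rangle_+-\E_P\langle z,v\rangle_+\bigr|.
\]
Given the sample, each coordinate of $\sum_t\theta_tv_t$ is a partial sum of the signs in one of two sorted orders. Doob's maximal inequality and~\eqref{eq:contr} thus give $\E\zeta\le16/\sqrt N$. Changing one draw changes $\zeta$ by at most $1/N$. By McDiarmid's inequality, $\zeta=O(\sqrt{\ln(2/\delta)/N})$ with probability at least $1-\delta$.

Now take a bribery of mass $t$ that makes $P$ lost. There is a bribery of $\hat P$, of mass at most $t+\zeta$, whose cumulative distribution functions are within $2\zeta$ of those of the first bribery. We repair the difference in two steps. First bribe the mass $2\zeta$ on which the challenger is ranked worst. This raises each of the challenger's cumulative values by $2\zeta$, or up to $1$. Then bribe the mass $2\zeta$ on which the defender is ranked best. This lowers each of the defender's cumulative values with $l<m$ by $2\zeta$, or down to $0$.

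Neither step helps the defender or harms the challenger. By monotonicity the resulting distribution is lost, so $\cost(\hat P)\le\cost(P)+5\zeta$. The same argument applies with $P$ and $\hat P$ exchanged.
\end{proof}

\begin{theorem}\label{thm:posub}
For every monotone positional rule, $(c,14\eps,\delta)$--MoV can be solved with $O\bigl(\eps^{-2}\ln\frac{\Delta(c,\eps)}{\eps\delta}\bigr)$ samples. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $K=\Delta(c,\eps)$. Draw $N_1=\lceil\eps^{-1}\ln\frac{4K}{\eps\delta}\rceil$ votes, and let $H$ be the set of candidates seen in their $K$-ends. Then $|H|\le2KN_1$. The probability that $H$ misses a member of the shortlist $S$ is at most $(2K/\eps)e^{-\eps N_1}\le\delta/2$.

Next draw $N_2$ fresh votes, with empirical distribution $\hat p$, and output $(1+c)\mu^*_H(\hat p)$.

The quantity $\mu^*_H$ is a maximum of minima of at most $2(|H|+2)^2$ costs. By Lemma~\ref{lem:est} and a union bound, some $N_2=O(\eps^{-2}\ln\frac K{\eps\delta})$ makes all of these costs accurate to within $\eps$, with probability at least $1-\delta/2$. In that case $|\mu^*_H(\hat p)-\mu^*_H(p)|\le\eps$.

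If $S\subseteq H$, the definition of depth and two applications of Lemma~\ref{lem:sandwich} give
\[
\lambda\mu(p)-6\eps\le\mu^*_H(p)\le\mu(p)+2\eps .
\]
The output therefore lies between $(1-c)\mu(p)-14\eps$ and $(1+c)\mu(p)+6\eps$.
\end{proof}

The theorem holds for every finite electorate, with $15\eps$ in place of $14\eps$. To see this, round a fractional bribery of a pair by bribing each of the $n$ voters independently with the prescribed probability. By Kolmogorov's inequality, some rounding changes the bribed mass and both cumulative distribution functions by $O(n^{-1/2})$. The repair in the proof of Lemma~\ref{lem:est}, done with whole votes, then shows that $M/n-\mu=O(n^{-1/2})$. This is at most $\eps/2$ unless $n=O(\eps^{-2})$, in which case we read all the votes.

Theorems~\ref{thm:poslb} and~\ref{thm:posub} together give the characterization.

\begin{corollary}\label{cor:pos}
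For every $c\in[0,1)$, a monotone positional rule is $c$-estimable if and only if $\sup_m\Delta(c,\eps)<\infty$ for every $\eps$.
\end{corollary}

\subsection{Scoring Rules and the Bucklin Rule}

For a scoring rule, the depth can be read from the score vector, up to a change of accuracy and factors polynomial in $\eps$.

\begin{lemma}\label{lem:scr}
Every scoring rule satisfies
\[
\frac\eps4\,J(9\eps/\lambda)\le\Delta(c,\eps)\le\frac{4}{\eps^2}\bigl(J(\eps)+1\bigr).
\]
\end{lemma}

\begin{proof}
Under a scoring rule, an arbitrarily small bribery breaks a tie. Hence every set with two or more members has value $0$.

\emph{Lower bound.} Let $\gamma=9\eps/\lambda$, and assume that $J=J(\gamma)\ge1$. Consider the election in which $w$ always has position $J$ and the other candidates are in uniformly random order. The score of $w$ exceeds $\bar\alpha+\gamma$, and all other scores are below $\bar\alpha$. So $\mu\ge\gamma/2$, and $\lambda\mu-4\eps>0$.

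Let $K<\eps J/4$. A candidate other than $w$ is in the $K$-ends with probability at most $2K/(m-1)<\eps$, so $S\ne C$. The phantom $\top$ has score $\alpha_K\ge\alpha_J$. Thus every set consisting of one real candidate also has value $0$, and $\mu^*_S=0$. Hence $K$ fails the condition in the definition of depth.

\emph{Upper bound.} Let $K=J(\eps)+1$, so that $\alpha_K\le\bar\alpha+\eps$. Since $\Delta\le m$, we may assume that $m>4K/\eps^2$. We show that $\mu^*_S\ge\mu-4\eps$ in every election. We may assume $\mu>4\eps$, so there is a unique winner $w$.

The scores sum to $m\bar\alpha$, and $|S\cup\{w\}|\le3K/\eps<\eps m$. Some candidate $d\notin S\cup\{w\}$ therefore has score at least $\bar\alpha-\eps$. Let $Y$ be the number of points that $d$ receives from a random vote. Then $\Pr[Y>\alpha_K]<\eps$, and so
\[
\E(\alpha_K-Y)_+=\alpha_K-\E Y+\E(Y-\alpha_K)_+\le3\eps .
\]
Take any bribery that lets $\top$ catch up with $w$, and bribe the same votes in favor of $d$ instead. Then $d$ trails $w$ by at most $3\eps$. Bribing a further $3\eps$ share of every vote closes this gap. Therefore the weak cost of $(w,\top)$ is at least $\mu-3\eps>\eps$.

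If $w$ were outside $S$, that cost would be at most $\eps$, so $w\in S$. The pair $(w,\bot)$ costs at least as much as $(w,\top)$, and $(w,y)$ costs at least $\mu$ for every real $y$. The set $\{w\}$ thus shows that $\mu^*_S\ge\mu-3\eps$.
\end{proof}

Combining the lemma with Theorems~\ref{thm:poslb} and~\ref{thm:posub} gives the following.

\begin{corollary}\label{cor:scr}
For every scoring rule, $(0,14\eps,\delta)$--MoV can be solved with $O\bigl(\eps^{-2}\ln\frac{J(\eps)+1}{\eps\delta}\bigr)$ samples. If $J(9\eps/\lambda)\ge1$, then $(c,\eps,\frac13)$--MoV needs at least $\frac{\ln J(9\eps/\lambda)}{\ln(7/\eps)}-4$ samples. In particular, the following are equivalent:
\begin{enumerate}
\item[(a)] the rule is $0$-estimable;
\item[(b)] the rule is $c$-estimable for some $c<1$;
\item[(c)] $\sup_mJ(\eps)<\infty$ for every $\eps>0$.
\end{enumerate}
\end{corollary}

For example, the Dowdall rule gives $1/j$ points to position $j$. After scaling it has $J(\eps)\le1/\eps$. It is therefore $0$-estimable, although it distinguishes all $m$ positions. The Borda rule has $J(\eps)=\Theta(m)$ for each fixed $\eps<\frac12$, and so is not $c$-estimable for any $c<1$.

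The lower bound argument also applies to Bucklin. Let $m\ge4$, put $w$ in position $J=\lfloor m/4\rfloor$ of every vote, and order the others at random. Each other candidate is in the first $J$ positions with probability below $\frac14$, so $\mu\ge\frac14$. For $K<\eps J/4$ we have $S\ne C$, and $\top$ alone has the highest score, so $\mu^*_S=0$. Hence $\Delta(c,\eps)\ge\eps J/4$ whenever $16\eps<\lambda$, and Bucklin is not $c$-estimable for any $c<1$.

\section{Conclusion}\label{sec:con}

For monotone positional rules, the dependence of the sample complexity on the number of candidates is governed by the depth, and a shortlist algorithm succeeds with a constant sample whenever any algorithm does. For neutral rules based on bounded comparisons, a constant sample is incompatible with ever rejecting a candidate by a constant margin as $m$ grows.

The shortlist criterion cannot hold for all neutral rules. Suppose that a rule elects the middle candidate of a ranking that is cast by more than half of the voters, and declares a tie among all candidates if there is no such ranking. Its margin is $|\max_\sigma p(\sigma)-\frac12|$, which $O(\eps^{-2})$ samples estimate. Yet its winner may never appear near either end of a vote. It would be interesting to find axioms that exclude such rules and extend the criterion beyond the families treated here. It also remains open to determine the exact dependence on $\eps$ for each positional rule, and to improve the exponential dependence on $k$ in the hypothesis of Theorem~\ref{thm:local}.

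\end{document}
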